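# Representation of M-Sparse Legendre Expansions by M+1 Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a Legendre expansion with at most $M$ terms, arbitrary complex coefficients and a known degree bound $N$. We show that in exact arithmetic $f$ can be reconstructed deterministically from $M+1$ values, in place of the $2M$ values used by Prony-type methods. The data are $f^{(k)}(1)$, $k=0,\ldots,M-1$, and one function value at a point computed from them. Apart from evaluating the active Legendre polynomials at this point, the number of operations is polynomial in $M$ and $\log N$. No deterministic method can recover all such expansions from $M$ values. We also give versions that use $M+1$ function values and no derivatives. They are exact but randomized, or deterministic with a prescribed accuracy, or exact and deterministic at a cost polynomial in $N$.

*Key words:* Legendre polynomials, sparse interpolation, annihilating filters, integer relations, lattice basis reduction.

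## 1. Introduction

A basic question in sparse approximation is how many values of a function are needed to compute its expansion, if only $M$ terms are active. For Legendre expansions of degree at most $N$, $\ell^1$-minimization succeeds with high probability from $\mathcal O(M\log^4N)$ random samples (Rauhut & Ward, 2012). Faster approximate methods exploit the relation between Legendre polynomials and trigonometric functions, see (Potts & Tasche, 2016; Hu et al., 2017; Gilbert et al., 2020).

Exact deterministic methods go back to Prony. They use $2M$ function values for monomials (Ben-Or & Tiwari, 1988) and for Chebyshev polynomials (Lakshman & Saunders, 1995). Our starting point is (Peter et al., 2013), where

$$f(t)=\sum_{n=0}^N c_nP_n(t),\qquad \#\{n:c_n\neq0\}\le M, \tag{1.1}$$

is reconstructed from $f(1),f'(1),\ldots,f^{(2M-1)}(1)$. Related methods for Sturm–Liouville bases and general eigenfunctions are given in (Werther, 1993; Peter & Plonka, 2013). Peter et al. also ask for a reconstruction from function values only, and for extensions to other bases and to spherical harmonics.

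The number $2M$ is optimal if one fixed set of measurements has to serve all $f$. Without this requirement, $M+1$ measurements can give uniqueness: $M$ suitable values leave one candidate for each support, and a further value can distinguish the candidates. Compare (Borodin & Tiwari, 1991) for related questions in the monomial basis, and (Baron et al., 2009) for $M+1$ Gaussian measurements. However, this argument leads to a search through $\binom{N+1}{M}$ supports. We are not aware of an earlier polynomial-time method that recovers (1.1), with unrestricted coefficients, from fewer than $2M$ of its values.

In this paper we reach the number $M+1$ in polynomial time, for arbitrary $c_n\in\mathbb C$. Given $M$ and $N$, we prove the following.

1. In exact arithmetic, $f$ is recovered deterministically from $f(1),\ldots,f^{(M-1)}(1)$ and one value $f(t)$, where $t\in(0,1)$ is computed from the first $M$ values. The cost is polynomial in $M$ and $\log N$, apart from evaluating the active $P_n$ at $t$ (Theorem 7(a)). The number $M+1$ is optimal for deterministic methods (Theorem 9).
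2. There is a sequence of sets of $M+1$ nodes in $(0,1]$, independent of $f$, such that for each $f$ the function values on all but fewer than $M^3$ of these sets lead to exact recovery. The cost is of the same kind (Theorem 7(b)).
3. From $M+1$ function values, the last one at an adaptively chosen node, the coefficient vector is found deterministically with relative error $2^{-\ell}$. The required precision of the data and the bit complexity are polynomial in $M$, $\log N$ and $\ell$ (Theorem 8).
4. In exact arithmetic, $M+1$ function values, the last one chosen adaptively, suffice for deterministic recovery in every basis of integer polynomials with a known coefficient bound. Here the cost is polynomial in $N$ and the bit length of that bound. For equispaced nodes with an offset outside a countable set depending on $f$, neither bound has to be known (Theorem 11).

The idea is that the annihilating polynomial has integer coefficients. Hence the missing derivatives at $1$ are rational combinations, of bounded height, of the first $M$. A value of $f$ close to $1$ contains these derivatives like digits in a positional system, and we can compute a base for which the digits are readable.

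Reading integer coefficients from one value is Kronecker's substitution. It also underlies the folklore recovery of a polynomial with nonnegative integer coefficients from two adaptive evaluations. Gamarnik & Zadik (2018) and Gamarnik et al. (2021) use lattice reduction and integer relations to recover a vector from one random measurement, if its entries are rational or come from a known finite set. In our setting nothing is known about the coefficients in advance, and they may satisfy arbitrarily accurate approximate integer relations. We handle this with the decomposition of Frank & Tardos (1987).

## 2. Properties of Legendre polynomials and integer relations

Throughout, $N\ge2$ and $1\le M\le N$. A vector is *$M$-sparse* if it has at most $M$ nonzero entries, and it is stored as the list of these entries. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. An *operation* is an exact arithmetic operation or a comparison of real numbers.

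The notation $X\lesssim Y$ means $X\le N^{\kappa M^\kappa}Y$ with an absolute constant $\kappa$. Thus an integer $C\lesssim1$ has bit length polynomial in $M$ and $\log N$. The hidden factors never depend on the coefficients, the support or the nodes.

A matrix with at most $2M$ rows and columns is called *moderate* if it equals $D^{-1}\mathbf X$, where $D\neq0$ and the entries of $\mathbf X$ are integers of modulus $\lesssim1$. Such a matrix has norm $\lesssim1$. The sum and product of two moderate matrices are moderate. By Cramer's rule, so is the inverse of an invertible one.

### 2.1. Expansion at the point 1

The hypergeometric representation of $P_n$ (Szegő, 1975, (4.21.2)) can be written as

$$\varphi_n(x):=P_n(1-2x)=\sum_{k\ge0}p_k(z_n)x^k,\qquad p_k(z)=\frac{(-1)^k}{m_k}\prod_{l=0}^{k-1}(z-z_l), \tag{2.1}$$

with $z_n=n(n+1)$ and $m_k=(k!)^2$. With $Z:=z_N$ we have $|p_k(z_n)|\le Z^k$ for all $k\ge0$ and $n\le N$.

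**Lemma 1.** *Let $T\subset\{0,\ldots,N\}$ with $r=|T|\le M$. The matrix $\mathbf A$ of monomial coefficients of $p_0,\ldots,p_{2M-1}$ and the matrices*

$$\mathbf V_T=(z_n^k)_{0\le k<r,\,n\in T},\qquad \mathbf P_T=(p_k(z_n))_{0\le k<r,\,n\in T}$$

*are moderate and have moderate inverses. The matrix $(p_k(z_n))_{0\le k<2M,\,n\in T}$ is moderate as well.*

*Proof.* All four matrices are moderate by (2.1). The matrix $\mathbf A$ is triangular with nonzero diagonal, and $\mathbf V_T$ is a Vandermonde matrix with distinct nodes. Finally, $\mathbf P_T$ is the product of the leading $r\times r$ block of $\mathbf A$ and $\mathbf V_T$. □

For $d\in\mathbb C^{N+1}$ put

$$F_d(x)=\sum_{n=0}^Nd_n\varphi_n(x)=\sum_{k\ge0}g_k(d)x^k,\qquad g_k(d)=\sum_{n=0}^Nd_np_k(z_n),$$

so that $F_c(x)=f(1-2x)$. We sample at $x_i=i\eta$, $i=0,\ldots,M-1$, and at $h$, where

$$0<h\le\frac1{2M^2Z},\qquad 0\le\eta\le h^{2M}. \tag{2.2}$$

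Using divided differences, we define $\mathbf y(d)\in\mathbb C^{M+1}$ by

$$y_k(d)=F_d[x_0,\ldots,x_k]\quad(0\le k<M),\qquad y_M(d)=h^{-M}\Big(F_d(h)-\sum_{k=0}^{M-1}y_k(d)h^k\Big). \tag{2.3}$$

For $\eta>0$, the vector $\mathbf y(c)$ is computed from $M+1$ function values of $f$. For $\eta=0$ and $k<M$ we have $y_k(c)=g_k(c)=(-2)^kf^{(k)}(1)/k!$. In both cases we compare the data with

$$\mathbf y^0(d):=\Big(g_0(d),\ldots,g_{M-1}(d),\ \sum_{k=0}^{M-1}g_{M+k}(d)h^k\Big).$$

**Lemma 2.** *If (2.2) holds and $d$ is $M$-sparse, then*

$$\|\mathbf y^0(d)\|\lesssim\|d\|,\qquad \|\mathbf y(d)-\mathbf y^0(d)\|\lesssim h^M\|d\|.$$

*Proof.* It suffices to consider $F_d=\varphi_n$. The first bound follows from $|p_k(z_n)|\le Z^k$.

Let $k<M$. The divided difference of $x^{k+j}$ at $x_0,\ldots,x_k$ is the complete symmetric polynomial of degree $j$ in these nodes, which is at most $(M^2\eta)^j$. Hence

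$$|y_k(d)-g_k(d)|\le Z^k\sum_{j\ge1}(M^2Z\eta)^j\le2M^2Z^M\eta .$$

The last components therefore differ by at most

$$h^{-M}\Big(\sum_{k\ge2M}(Zh)^k+4M^2Z^M\eta\Big)\le(2Z^{2M}+4M^2Z^M)h^M.\qquad\square$$

### 2.2. Integer relations

We use Proposition (1.39) of (Lenstra et al., 1982). Given $u\in\mathbb Q^m$ and a rational $\varepsilon\in(0,1)$, it provides in polynomial time a vector $v\in\mathbb Z^m$ and an integer $q$ with

$$\|qu-v\|\le\varepsilon,\qquad 1\le q\le2^{m(m+1)/4}\varepsilon^{-m}. \tag{2.4}$$

For positive integers $m,H$ let

$$V(m,H)=2^{m^2}(4H)^m,\qquad H^*(m,H)=3\,\big(mV(m,H)\big)^{m+1}.$$

The next lemma is the decomposition of Frank & Tardos (1987). We include a proof of the form that we need.

**Lemma 3.** *Let $w\in\mathbb R^m$ and $V=V(m,H)$. With a number of operations polynomial in $m$ and $\log H$, one can compute numbers $\sigma_1>\cdots>\sigma_r>0$ and vectors $v_1,\ldots,v_r\in\mathbb Z^m$ with $r\le m$, $\|v_i\|\le V$ and $w=\sum_i\sigma_iv_i$, such that the following holds. If $a\in\mathbb Z^m$ and $i$ is the first index with $a\cdot v_i\neq0$, then*

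$$|a\cdot w|\le\|a\|_1V\sigma_i,\qquad\text{and}\qquad |a\cdot w|\ge\sigma_i/2\quad\text{if }\|a\|_1\le H. \tag{2.5}$$

*Proof.* Let $w_1=w$. As long as $w_i\ne0$, put $u=w_i/\|w_i\|$ and find by bisection a dyadic vector within $1/(4HV)$ of $u$. Applying (2.4) to this vector with $\varepsilon=1/(4H)$ gives $1\le q\le V$ and $v_i\in\mathbb Z^m$ with $\|qu-v_i\|\le1/(2H)$. In particular $\|v_i\|\le q$. Set

$$\sigma_i=\|w_i\|/q,\qquad w_{i+1}=w_i-\sigma_iv_i=\sigma_i(qu-v_i).$$

Wherever $u$ has an entry $0$ or $\pm1$, the vectors $qu$ and $v_i$ agree. So the support of $w_i$ shrinks strictly, and there are at most $m$ steps. Moreover,

$$\sigma_i\le\|w_i\|\le V\sigma_i,\qquad \|w_{i+1}\|\le\sigma_i/(2H).$$

Thus the $\sigma_i$ decrease. For $a$ and $i$ as in the statement we have $a\cdot w=a\cdot w_i=\sigma_i\,a\cdot v_i+a\cdot w_{i+1}$ and $|a\cdot v_i|\ge1$. This gives (2.5). □

For rational $w$ the bit complexity is polynomial too, since each step multiplies the common denominator by at most $V$. The same then holds for the next two lemmas. The first finds a nearly best integer relation, at a cost that does not depend on the size of its residual.

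**Lemma 4.** *Let $\mathbf W\in\mathbb C^{l\times m}$ and $H^*=H^*(m,H)$. With a number of operations polynomial in $l$, $m$ and $\log H$, one can compute $a'\in\mathbb Z^m$ with $a'_1\ne0$ and $\|a'\|_1\le H^*$ such that*

$$\|\mathbf Wa'\|\le H^*\|\mathbf Wa\|\qquad\text{for all }a\in\mathbb Z^m\text{ with }a_1\neq0,\ \|a\|_1\le H.$$

*Proof.* Apply Lemma 3 to the real and imaginary part of each row, and list all resulting pairs $(\sigma,v)$ by nonincreasing $\sigma$. Take the longest initial segment of the list such that the orthogonal complement of its vectors $v$ contains a vector with nonzero first entry. By Cramer's rule we can compute an integer basis of this complement with entries bounded by $(mV)^m$. Let $a'$ be a basis vector with $a_1'\neq0$. Then $\|a'\|_1\le m(mV)^m\le H^*$.

If the segment is the whole list, then $\mathbf Wa'=0$. Otherwise let $(\sigma^*,v^*)$ be the next pair. The upper bound in (2.5) gives

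$$\|\mathbf Wa'\|\le\sqrt2\,(mV)^{m+1}\sigma^*.$$

By maximality of the segment, every $a$ as in the statement satisfies $a\cdot v\neq0$ for some pair with $\sigma\ge\sigma^*$. The lower bound in (2.5) then gives $\|\mathbf Wa\|\ge\sigma^*/2$. □

We call $h\in(0,1)$ *$(E,K)$-separating* for a complex vector $b$ if

$$\max_{0\le k<K}|a_k\cdot b|\,h^k\le3\,\Big|\sum_{k=0}^{K-1}(a_k\cdot b)\,h^k\Big| \tag{2.6}$$

for all integer vectors $a_0,\ldots,a_{K-1}$ with $\|a_k\|_1\le E$.

**Lemma 5.** *Let $b\in\mathbb C^M$, let $E,K$ be positive integers, and put $R=4KE\,V(M,E)$. Let $B\ge R^2$. Then there is a set of fewer than $M^2K$ "exceptional" positive integers such that $B^{-s}$ is $(E,K)$-separating for $b$ for every other positive integer $s$. The least nonexceptional $s$ can be computed from $b$ and $B$ with a number of operations polynomial in $M$, $K$ and $\log E$.*

*Proof.* Let $w$ be the real or imaginary part of $b$, and apply Lemma 3 with $H=E$. Every nonzero number $|a\cdot w|$ with $a\in\mathbb Z^M$, $\|a\|_1\le E$, lies in one of the intervals $[\sigma_i/2,EV\sigma_i]$. Call $s$ exceptional if, for one of the two choices of $w$,

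$$R^{-1}<B^{-sk}\sigma_i/\sigma_j<R\qquad\text{for some }i<j\text{ and }1\le k<K. \tag{2.7}$$

Since $B\ge R^2$, each triple $(i,j,k)$ excludes at most one $s$. So there are at most $M(M-1)(K-1)$ exceptional values, and it suffices to test $s=1,\ldots,M^2K$.

Let $s$ be nonexceptional and $h=B^{-s}$. The double inequality in (2.7) also fails for $i\ge j$, because $h\le R^{-1}$. Consequently, the moduli of any two nonzero terms of $\sum_k(a_k\cdot w)h^k$ differ by a factor of at least $R/(2EV)=2K$. The modulus of the sum is therefore at least half that of its largest term. Combining real and imaginary parts gives (2.6), as $2\sqrt2<3$. □

## 3. Representation by M+1 values

Simply omitting derivatives at $1$ does not work. For instance, $5P_0+5P_2$ and $9P_1+P_3$ both have $f(1)=10$ and $f'(1)=f''(1)=15$. In contrast, the last entry of $\mathbf y^0(d)$ involves all of $g_M(d),\ldots,g_{2M-1}(d)$. If $h$ is separating, they can be extracted even from perturbed data.

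**Theorem 6.** *There are an integer $E_0\lesssim1$ and a procedure that maps $h\in(0,1)$ and $\tilde{\mathbf y}\in\mathbb C^{M+1}$ to an $M$-sparse vector $d'$, with a number of operations polynomial in $M$ and $\log N$, such that the following holds. If $d$ is $M$-sparse, $h$ is $(E_0,M)$-separating for $d$, and*

$$\|\tilde{\mathbf y}-\mathbf y^0(d)\|\le\varepsilon h^{M-1}$$

*for some $\varepsilon\ge0$, then $\|d'-d\|\lesssim\varepsilon$. The procedure does not use $\varepsilon$. For rational input it has polynomial bit complexity.*

*Proof.* Let $S$ be a set of $M$ indices containing the support of $d$, and write $g_k=g_k(d)$.

*Step 1: The missing Taylor coefficients.* We have $d|_S=\mathbf P_S^{-1}(g_i)_{i<M}$. By Lemma 1, a moderate matrix maps $(g_i)_{i<M}$ to $(g_{M+k})_{k<M}$. Hence there are integers $D\neq0$ and $a_{ki}$ with

$$Dg_{M+k}=\sum_{i=0}^{M-1}a_{ki}g_i\quad(0\le k<M),\qquad |D|+\sum_{k,i}|a_{ki}|\le H,$$

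where $H\lesssim1$ depends only on $M$ and $N$. Consider the known linear form in $M^2+1$ variables

$$\mathcal L(D,a)=D\tilde y_M-\sum_{k,i=0}^{M-1}a_{ki}\,h^k\tilde y_i .$$

At the integers above it would vanish if $\tilde{\mathbf y}$ were replaced by $\mathbf y^0(d)$. Thus $|\mathcal L(D,a)|\le H\varepsilon h^{M-1}$. Since $H^*(M^2+1,H)\lesssim1$, Lemma 4 yields integers $D'\ne0$ and $a'_{ki}$ of modulus $\lesssim1$ with $|\mathcal L(D',a')|\lesssim\varepsilon h^{M-1}$. Put

$$\gamma_k=D'g_{M+k}-\sum_{i=0}^{M-1}a'_{ki}g_i .$$

Replacing $\tilde{\mathbf y}$ by $\mathbf y^0(d)$ in $\mathcal L(D',a')$, we obtain

$$\Big|\sum_{k=0}^{M-1}\gamma_kh^k\Big|\lesssim\varepsilon h^{M-1}.$$

Let $\Delta=m_0m_1\cdots m_{2M-1}\lesssim1$. By (2.1), each $\Delta\gamma_k$ is an integer combination of the $d_n$, $n\in S$, whose coefficient vector has $\ell^1$-norm $\lesssim1$. We take for $E_0$ such a bound, depending only on $M$ and $N$. Then (2.6) gives $|\gamma_k|\lesssim\varepsilon h^{M-1-k}\le\varepsilon$. So the computable numbers

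$$\tilde g_k=\tilde y_k,\qquad \tilde g_{M+k}=\frac1{D'}\sum_{i=0}^{M-1}a'_{ki}\tilde y_i\qquad(0\le k<M)$$

satisfy $|\tilde g_k-g_k|\lesssim\varepsilon$ for all $k<2M$.

*Step 2: An annihilating polynomial.* As in (Peter et al., 2013), we pass to the power sums $\mu_k=\sum_nd_nz_n^k$. Multiplying $(\tilde g_k)_{k<2M}$ by $\mathbf A^{-1}$ gives numbers $\tilde\mu_k$ with $|\tilde\mu_k-\mu_k|\lesssim\varepsilon$. Let

$$\mathbf H=(\mu_{l+k})_{0\le l<M,\,0\le k\le M},$$

and define $\tilde{\mathbf H}$ in the same way from the $\tilde\mu_k$.

The monic polynomial $\prod_{n\in S}(z-z_n)$ has an integer coefficient vector $\lambda$ with $\|\lambda\|_1\le(1+Z)^M$ and $\mathbf H\lambda=0$. Hence $\|\tilde{\mathbf H}\lambda\|\lesssim\varepsilon$. Apply Lemma 4 to $\tilde{\mathbf H}$ with the bound $(1+Z)^M$, treating the leading coefficient as the first entry. We obtain $\Lambda\in\mathbb Z[z]$ of degree $M$ whose coefficient vector satisfies $\|\lambda'\|_1\lesssim1$ and $\|\tilde{\mathbf H}\lambda'\|\lesssim\varepsilon$. It follows that $\|\mathbf H\lambda'\|\lesssim\varepsilon$. Since $\mathbf H\lambda'=\mathbf V_S\,(d_n\Lambda(z_n))_{n\in S}$, Lemma 1 gives

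$$|d_n\Lambda(z_n)|\lesssim\varepsilon,\qquad n\in S. \tag{3.1}$$

*Step 3: Indices and coefficients.* Compute $S'=\{n\le N:\Lambda(z_n)=0\}$. The integer zeros of $\Lambda$ are found by polynomial-time factorization over $\mathbb Q$ (Lenstra et al., 1982), and the indices then by bisection. We have $r:=|S'|\le M$. For $n\notin S'$ the integer $\Lambda(z_n)$ is nonzero, so (3.1) implies $|d_n|\lesssim\varepsilon$.

Define $d'$ by $d'|_{S'}=\mathbf P_{S'}^{-1}(\tilde g_k)_{k<r}$ and $d'_n=0$ elsewhere. The $k$-th entry of $\mathbf P_{S'}(d'-d)|_{S'}$ is

$$\tilde g_k-g_k+\sum_{n\in S\setminus S'}d_np_k(z_n),$$

which has modulus $\lesssim\varepsilon$. Lemma 1 now gives $\|d'-d\|\lesssim\varepsilon$.

The procedure consists of two calls of Lemma 4, one root computation and linear algebra. This proves the claims on its cost. □

## 4. Reconstruction scheme

The data $\mathbf y(c)$ differ from $\mathbf y^0(c)$ by a truncation error, so one application of Theorem 6 may miss very small terms. We therefore find the active indices one at a time. In each round we eliminate the known terms in such a way that the error becomes proportional to the largest remaining coefficient.

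The same node $h$ has to work in all rounds. Let $S$ be a set of $M$ indices containing the support of $c$, and let $b=(g_k(c))_{k<M}$. For $T\subset S$ define $d^{(T)}$ by

$$d^{(T)}_n=c_n\quad(n\notin T),\qquad d^{(T)}|_T=c|_T-\mathbf P_T^{-1}(b_k)_{k<|T|}.$$

Then $g_k(d^{(T)})=0$ for $k<|T|$. Since $c|_S=\mathbf P_S^{-1}b$, a moderate matrix maps $b$ to $d^{(T)}|_S$. Clearing its denominator in (2.6), we find an integer $E\lesssim1$, depending only on $M$ and $N$, such that

$$h\text{ is }(E,M)\text{-separating for }b\ \Longrightarrow\ h\text{ is }(E_0,M)\text{-separating for every }d^{(T)}. \tag{4.1}$$

Fix a power of two $B\lesssim1$, depending only on $M$ and $N$, that is at least $2M^2Z$ and is admissible in Lemma 5 for this $E$ and $K=M$. The proof below imposes two further lower bounds on $B$, both $\lesssim1$.

**Algorithm for reconstruction from $M+1$ values**

*Input:* $M$, $N$ and access to the values of $f$ in (1.1).

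1. Read $f^{(k)}(1)$ and put $b_k=(-2)^kf^{(k)}(1)/k!$ for $k=0,\ldots,M-1$.
2. Find the least nonexceptional $s$ by Lemma 5. Put $h=B^{-s}$ and $\eta=0$, and read $f(1-2h)$.
3. Form $\mathbf y(c)$ by (2.3) and put $T=\emptyset$.
4. Compute the vector $\tilde c$ supported in $T$ with $y_k(\tilde c)=y_k(c)$ for $k<|T|$.
5. Apply the procedure of Theorem 6 to $h$ and $\mathbf y(c)-\mathbf y(\tilde c)$, obtaining $d'$.
6. If $d'$ vanishes outside $T$, stop. Otherwise add to $T$ an index $n\notin T$ with maximal $|d'_n|$, and return to step 4.

*Output:* $\tilde c$.

**Theorem 7.** *Let $f$ be of the form (1.1) with arbitrary complex coefficients, and let $M$ and $N$ be given.*

*(a) The algorithm returns $c$ exactly. It uses only the $M+1$ values*

$$f(1),\ f'(1),\ \ldots,\ f^{(M-1)}(1),\ f(1-2B^{-s}),$$

*where $s\le M^3$ is computed from the first $M$ of them.*

*(b) For all but fewer than $M^3$ positive integers $s$, steps 3–6 with $h=B^{-s}$ and $\eta=h^{2M}$ return $c$ exactly from the $M+1$ function values*

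$$f(1-2i\eta),\quad i=0,\ldots,M-1,\qquad f(1-2h).$$

*The exceptional set depends on $f$. If $s$ is drawn uniformly from $\{1,\ldots,\lceil M^3/\delta\rceil\}$, where $0<\delta<1$, then each fixed $f$ is recovered with probability at least $1-\delta$.*

*Apart from evaluating the at most $M$ active polynomials $P_n$ at the nodes different from $1$, the number of operations is polynomial in $M$ and $\log N$ in (a), and in $M$, $\log N$ and $\log s$ in (b).*

*Proof.* By Lemma 5, fewer than $M^3$ values of $s$ are exceptional for $b=(g_k(c))_{k<M}$. Both parts follow if steps 3–6 succeed for every nonexceptional $s$ and every $\eta\in[0,h^{2M}]$.

Suppose that $T$ is contained in the support of $c$, as is true initially. Put

$$r=|T|,\qquad \rho=\max_{n\notin T}|c_n|,\qquad d=d^{(T)}.$$

The system in step 4 has the matrix $\mathbf U_T=(\varphi_n[x_0,\ldots,x_k])_{k<r,\,n\in T}$. Lemma 2 gives $\|\mathbf U_T-\mathbf P_T\|\lesssim1/B$. We take $B$ so large that $\|\mathbf P_T^{-1}\|\,\|\mathbf U_T-\mathbf P_T\|\le1/2$ for all $T$. Then $\mathbf U_T$ is invertible and $\|\mathbf U_T^{-1}\|\le2\|\mathbf P_T^{-1}\|\lesssim1$.

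The vector $e=c-\tilde c$ is $M$-sparse, agrees with $c$ outside $T$, and satisfies $y_k(e)=0$ for $k<r$. Solving these equations for $e|_T$ shows that $\|e\|\lesssim\rho$.

The difference $e-d$ is supported in $T$. For $k<r$, Lemma 2 gives

$$|g_k(e-d)|=|g_k(e)-y_k(e)|\lesssim h^M\rho .$$

Hence $\|e-d\|\lesssim h^M\rho$ by Lemma 1. The input $\mathbf y(e)$ of step 5 therefore satisfies

$$\|\mathbf y(e)-\mathbf y^0(d)\|\le\|\mathbf y(e)-\mathbf y^0(e)\|+\|\mathbf y^0(e-d)\|\lesssim h^M\rho .$$

By (4.1), Theorem 6 applies and yields $\|d'-d\|\le Ch\rho$, with $C\lesssim1$ independent of $B$. We take $B\ge3C$, so that

$$|d'_n-c_n|\le\rho/3,\qquad n\notin T.$$

If $\rho>0$, then step 6 selects an index with $|d_n'|\ge2\rho/3$. Thus $|c_n|\ge\rho/3>0$, and the enlarged set $T$ still lies in the support of $c$. If $\rho=0$, then $e=0$ and $d'$ vanishes outside $T$, so the algorithm stops with $\tilde c=c$.

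There are at most $M+1$ rounds. The cost bound follows from Lemma 5 and Theorem 6, with $B^{-s}$ computed by repeated squaring. □

If a finite accuracy is prescribed, we need neither derivatives nor randomness nor exact data.

**Theorem 8.** *Given $M$, $N$ and an integer $\ell\ge1$, there are an integer $L$, polynomially bounded in $M$, $\log N$ and $\ell$, and a deterministic algorithm with the following properties for every $f$ in (1.1). It requests $f$ at $M+1$ points of $2^{-L}\mathbb Z\cap(0,1]$, of which only the last depends on the data. If the answers have errors at most $2^{-L}\|c\|$, it returns an $M$-sparse vector $c'$ with*

$$\|c'-c\|\le2^{-\ell}\|c\| .$$

*For answers with rational real and imaginary parts, the bit complexity is polynomial in $M$, $\log N$, $\ell$ and their length. If $f$ has exactly $M$ terms, all with $|c_n|>2^{-\ell}\|c\|$, then $c'$ and $c$ have the same support.*

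*Proof.* Let $B_1\ge B$ be a sufficiently large power of two with $B_1\lesssim1$. Put

$$B'=2^\ell B_1,\qquad \eta=(B')^{-2M^4},\qquad 2^{-L}=\eta^{M+1}.$$

Request $F_c(i\eta)$ for $0\le i<M$, and let $\tilde b=(\tilde y_k)_{k<M}$ be the divided differences of the answers. By Lemma 5, find $s\le M^3$ such that $h=(B')^{-s}$ is $(E,M)$-separating for $\tilde b$. Then (2.2) holds. Request $F_c(h)$, complete $\tilde{\mathbf y}$ by (2.3), and let $c'$ be the output of the procedure in Theorem 6.

A divided difference of order $k$ amplifies errors by at most $(2/\eta)^k$. Since $h^{-M}\le\eta^{-1}$, we get $\|\tilde{\mathbf y}-\mathbf y(c)\|\lesssim\eta\|c\|$. Together with Lemma 2 this gives

$$\|\tilde{\mathbf y}-\mathbf y^0(c)\|\lesssim h^M\|c\|.$$

Let $d$ be supported in $S$ with $d|_S=\mathbf P_S^{-1}\tilde b$. Then $\|d-c\|\lesssim h^M\|c\|$, and hence $\|\tilde{\mathbf y}-\mathbf y^0(d)\|\lesssim h^M\|c\|$. By (4.1), applied to $d$ in place of $c$ with $T=\emptyset$, the node $h$ is $(E_0,M)$-separating for $d$. Theorem 6 now gives

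$$\|c'-c\|\lesssim h\|c\|\le 2^{-\ell}B_1^{-1}\|c\|.$$

The hidden factor does not depend on $B_1$, so a suitable $B_1$ yields the error bound. No Legendre polynomial has to be evaluated at the nodes, and all steps have polynomial bit complexity. In the last assertion, $c'$ is nonzero at all $M$ active indices and is $M$-sparse. □

Finally, we show that the number of values cannot be reduced. We also recall the standard reason why fixed measurements cannot serve all $f$, cf. (Ben-Or & Tiwari, 1988).

**Theorem 9.** *No deterministic method recovers all expansions (1.1) from $M$ linear functionals, even if they are chosen adaptively. If $N\ge2M-1$, then no fixed set of $2M-1$ linear functionals determines all of them.*

*Proof.* Answer the first $M-1$ queries by zero. These functionals vanish on a two-dimensional subspace of $\operatorname{span}\{P_0,\ldots,P_M\}$. Choose a basis $u,v$ of this subspace whose coefficient vectors are in reduced echelon form. Then $u$ and $v$ have at most $M$ terms each.

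Let $\Phi$ be the last functional. If $\Phi(u)=0$, then $u$ and $2u$ produce the same answers, and similarly if $\Phi(v)=0$. Otherwise $u/\Phi(u)$ and $v/\Phi(v)$ produce the same answers.

For the second claim, the functionals annihilate a nonzero element of $\operatorname{span}\{P_0,\ldots,P_{2M-1}\}$. This element is a difference of two expansions (1.1). □

## 5. Other polynomial bases

**Corollary 10.** *Fix rational $\alpha,\beta>-1$. Theorems 7 and 8 hold for $F_c=\sum_nc_n\varphi_n$, sampled in the variable $x$ as in (2.3), for each of the normalized Jacobi, Laguerre and monomial families*

$$\varphi_n(x)=\frac{P_n^{(\alpha,\beta)}(1-2x)}{P_n^{(\alpha,\beta)}(1)},\qquad \varphi_n(x)=\frac{L_n^{(\alpha)}(x)}{L_n^{(\alpha)}(0)},\qquad \varphi_n(x)=(1-2x)^n .$$

*The constants may depend on $\alpha$ and $\beta$.*

*Proof.* We have used only the form (2.1), with easily computed integers $0\le z_0<\cdots<z_N\lesssim1$ and positive integers $m_k$ that satisfy $m_k\lesssim1$ for $k<2M$. Let $q$ be a common denominator of $\alpha$ and $\beta$. By (Szegő, 1975, (4.21.2) and (5.3.3)), the first two families have this form with $m_k=q^kk!\,(\alpha+1)_k$, and with $z_n=qn(n+\alpha+\beta+1)$ and $z_n=qn$, respectively. For the third family take $m_k=k!$ and $z_n=2n$. □

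If a cost polynomial in $N$ is acceptable, integrality is the only property of the basis that is needed. Consider

$$f=\sum_{j=1}^Mc_j\psi_j,\qquad c_j\in\mathbb C,\quad\psi_j\in\mathbb Z[t], \tag{5.1}$$

where the $\psi_j$ are unknown, have degree at most $N$, and have coefficients of modulus at most an integer $A\ge2$.

**Theorem 11.** *The monomial coefficients of $f$ in (5.1) can be computed exactly and deterministically, with a number of operations polynomial in $N$ and $\log A$, from either of the following data.*

*(a) The numbers $M,N,A$ and the values of $f$ at $M+1$ rational points in $(0,1)$. The first $M$ points are fixed and equispaced, and the last is computed from the first $M$ values.*

*(b) The numbers $M$, $\tau$ and $f(\tau+i/M)$, $i=0,\ldots,M$, where $\tau\in[-1,0]$ is transcendental over $\mathbb Q(c_1,\ldots,c_M)$. This excludes only countably many $\tau$, and neither $N$ nor $A$ has to be known.*

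*Proof.* After discarding dependent $\psi_j$ and adding monomials with coefficient zero, we may assume that $\psi_1,\ldots,\psi_M$ are linearly independent. We first recall why the Casorati determinant

$$W(t)=\det\big(M^N\psi_j(t+i/M)\big)_{0\le i<M,\,1\le j\le M}\in\mathbb Z[t]$$

is nonzero. Column operations make the $\psi_j$ monic with distinct degrees $n_j$, and row operations replace the shifts by forward differences. Up to a nonzero factor, the coefficient of $t^{\sum_jn_j-M(M-1)/2}$ is then $\det\big(n_j(n_j-1)\cdots(n_j-i+1)\big)_{i,j}$. This equals a nonzero Vandermonde determinant.

For $0\le i\le M$, the coefficients of $M^N\psi_j(t+i/M)$ have $\ell^1$-norm at most $(N+1)A(2M)^N$. So every $M\times M$ minor formed from these polynomials has coefficients of $\ell^1$-norm at most

$$A_1=M!\,\big((N+1)A(2M)^N\big)^M.$$

(a) Put $Q=A_1+1>M$. The rational root theorem gives $W(1/Q)\ne0$. Read $b_i=f(1/Q+i/M)$ for $0\le i<M$, and write $f(t)=\sum_{k=0}^Nf_kt^k$. Solving for the $c_j$ by Cramer's rule shows that there are an integer $D\ne0$ and $a_k\in\mathbb Z^M$ with

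$$Df_k=a_k\cdot b\quad(0\le k\le N),\qquad |D|+\sum_k\|a_k\|_1\le H.$$

Here $H$ is computable from $M,N,A$, and $\log H$ is polynomial in $N$ and $\log A$.

Let $H^*=H^*(M(N+1)+1,H)$. By Lemma 5, compute a rational $h$ that is $(2HH^*,N+1)$-separating for $b$, and read $f(h)$. We have the exact relation $Df(h)=\sum_k(a_k\cdot b)h^k$. Hence Lemma 4, applied to the row with entries $f(h)$ and $-b_ih^k$, returns an exact relation

$$D'f(h)=\sum_k(a_k'\cdot b)h^k,\qquad D'\ne0,\quad |D'|+\sum_k\|a'_k\|_1\le H^*.$$

It follows that $\sum_k\big((D'a_k-Da_k')\cdot b\big)h^k=0$. By (2.6) every term vanishes, and so $f_k=a_k'\cdot b/D'$.

(b) The Casorati determinant of $\psi_1,\ldots,\psi_M,f$ vanishes identically. Expansion along its last column gives

$$\sum_{i=0}^MD_i(t)\,f(t+i/M)=0, \tag{5.2}$$

where $D_M=W\ne0$, and each $D_i\in\mathbb Z[t]$ has degree at most $MN$ and coefficients of $\ell^1$-norm at most $A_1$.

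For $\nu=1,2,\ldots$, apply Lemma 4 with $H=2^\nu$ to the row of numbers $\tau^kf(\tau+i/M)$, $0\le k\le\nu$, $0\le i\le M$. Let each entry with $i=M$ take the first position in turn, and stop when an exact relation is returned. By (5.2), this happens at the latest when $\nu\ge MN$ and $2^\nu\ge(M+1)A_1$. We obtain $D_i'\in\mathbb Z[t]$ with $D_M'\neq0$ such that

$$\sum_{i=0}^MD'_i(t)\,f(t+i/M)=0 \tag{5.3}$$

at $t=\tau$. By transcendence, (5.3) holds identically, and $D_M'(\tau+j/M)\ne0$ for all integers $j$. Thus (5.3) yields all values $f(\tau+j/M)$, $j>M$, recursively.

For $m=M,M+1,\ldots$, interpolate the values with $0\le j\le m$. Stop when the interpolant, inserted for $f$, satisfies (5.3) identically. This happens for $m=N$ at the latest. By the recursion, the interpolant then agrees with $f$ at infinitely many points, so it equals $f$. □

**Remark 12.** Constant factors can be absorbed in the $c_j$. Hence Theorem 11 applies, with $\log A$ polynomial in $N$, to Legendre and Hermite expansions, and to Jacobi and Laguerre expansions with fixed rational parameters. A triangular system converts the monomial coefficients into the sparse expansion.

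**Remark 13.** Theorem 11 also covers $M$-sparse expansions in the standard real spherical harmonics of degree at most $N$ on $\mathbb S^2$. These are multiples of the real and imaginary parts of $P_n^{(m)}(\xi_3)(\xi_1+\mathrm i\xi_2)^m$. Substitute

$$\xi=\frac{(2u,\,2v,\,1-u^2-v^2)}{1+u^2+v^2}$$

and multiply by $2^N(1+u^2+v^2)^N$. This gives linearly independent integer polynomials of degree at most $2N$, with coefficients of bit length polynomial in $N$. They remain independent under the substitution $u=t$, $v=t^{2N+1}$. So $M+1$ point values on the sphere, the last chosen adaptively, give exact recovery at a cost polynomial in $N$.

**Remark 14.** The saving in the number of values has a price. Unlike the method of (Peter et al., 2013), Theorems 7 and 8 use a degree bound. Their polynomial bounds on cost and precision have high degree, and we make no claim about performance in double precision. We also leave open whether exact deterministic recovery from $M+1$ function values alone, with unrestricted coefficients, is possible at the cost stated in Theorem 7(a).

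## References

D. Baron, M.F. Duarte, M.B. Wakin, S. Sarvotham, and R.G. Baraniuk, Distributed compressive sensing, arXiv:0901.3403, 2009.

M. Ben-Or and P. Tiwari, A deterministic algorithm for sparse multivariate polynomial interpolation, in Proc. 20th ACM Symp. Theory Comput., 1988, pp. 301–309.

A. Borodin and P. Tiwari, On the decidability of sparse univariate polynomial interpolation, Comput. Complexity **1** (1991), 67–90.

A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica **7** (1987), 49–65.

D. Gamarnik, E.C. Kızıldağ, and I. Zadik, Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection, IEEE Trans. Inform. Theory **67** (2021); arXiv:1910.10890.

D. Gamarnik and I. Zadik, High dimensional linear regression using lattice basis reduction, arXiv:1803.06716, 2018.

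A. Gilbert, A. Gu, C. Ré, A. Rudra, and M. Wootters, Sparse recovery for orthogonal polynomial transforms, in Proc. ICALP 2020, LIPIcs **168**, 58:1–58:16.

X. Hu, M. Iwen, and H. Kim, Rapidly computing sparse Legendre expansions via sparse Fourier transforms, Numer. Algorithms **74** (2017), 1029–1059.

Y.N. Lakshman and B.D. Saunders, Sparse polynomial interpolation in nonstandard bases, SIAM J. Comput. **24** (1995), 387–397.

A.K. Lenstra, H.W. Lenstra, and L. Lovász, Factoring polynomials with rational coefficients, Math. Ann. **261** (1982), 515–534.

T. Peter and G. Plonka, A generalized Prony method for reconstruction of sparse sums of eigenfunctions of linear operators, Inverse Problems **29** (2013), 025001.

T. Peter, G. Plonka, and D. Roşca, Representation of sparse Legendre expansions, J. Symb. Comput. **50** (2013), 159–169.

D. Potts and M. Tasche, Reconstruction of sparse Legendre and Gegenbauer expansions, BIT **56** (2016), 1019–1043.

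H. Rauhut and R. Ward, Sparse Legendre expansions via $\ell_1$-minimization, J. Approx. Theory **164** (2012), 517–533.

G. Szegő, Orthogonal Polynomials, 4th ed., Amer. Math. Soc., Providence, 1975.

T. Werther, Sparse interpolation from multiple derivatives, Technical Report TR-93-036, ICSI, Berkeley, 1993.
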